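# Stationary chaos is nearly orthogonal to the fixed points of near-critical random recurrent neural networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** Just above its transition to chaos, a large random recurrent neural network moves slowly, and its expected number of fixed points is exponentially large. It has been proposed that the trajectory wanders among these fixed points, and that its kinetic energy measures its distance from them. We test this picture for the tanh network with independent Gaussian couplings, in the limit of large size at a fixed gain $g$ slightly above 1. We consider trajectories that have settled into the stationary state of dynamical mean-field theory, and we construct such trajectories by gradually removing a noise. We prove that the cosine between the state and every fixed point of macroscopic norm is $O(\sqrt{g-1})$. Up to a vanishing error, the nearest fixed point is the origin. The bound extends to slow points, whose kinetic energy per neuron vanishes as the size grows, and for these its order is attained. By contrast, a sample from the Gibbs measure of the kinetic energy, at the temperature that reproduces the chaotic speed, has a cosine of order one with some slow point. The main tool is an entropy inequality that constrains the joint statistics of a trajectory with all fixed points at once.

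## I. Introduction

The random network of Sompolinsky, Crisanti and Sommers becomes chaotic when its gain $g=1+\sigma$ exceeds one. Dynamical mean-field theory (DMFT) describes the autocorrelation of the chaotic state [1,2], but it does not say which structures in phase space organize the motion.

The usual candidates are the unstable fixed points. Wainrib and Touboul argued that they proliferate at the transition and that the trajectory meanders among them [3]. Their expected number is $\exp[N(\frac{16}{81}\sigma^3+O(\sigma^4))]$, as derived by Stubenrauch et al. [4] and proved by Touboul [5]. Typical fixed points lie on a different shell from the trajectory [4], but the expected count is exponentially large over a whole range of shells [5]. The radii therefore do not tell us how close the nearest fixed point is. Simulations of small networks suggest that nearby fixed points serve as landmarks [4]. Studies of other models have supported a geometric link [6] or questioned it [7].

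Zhang and Huang proposed the kinetic energy as a measure of this distance [8]. They found the law $\Gamma_0\simeq\sigma^3/3$, and noted that the number of fixed points and the dimension of the attractor [9] involve the same exponent. Both observations favor the landmark picture near the transition. The motion is very slow, and $e^{cN\sigma^3}$ points are the right order of magnitude to cover a set of dimension proportional to $N\sigma^3$ at a fixed resolution. They also compared the chaotic state with the Gibbs measure of the kinetic energy [10,11] at a matched temperature, and left the geometry of the infinite system open.

We show that the landmark picture fails near the transition. For $N\to\infty$ and small $\sigma$, a state that has settled into stationary chaos has cosine $O(\sqrt\sigma)$ with every fixed point of macroscopic norm. Thus the angle tends to $90^\circ$ as the motion slows down. The exponent $1/2$ is exact if slow points are counted along with fixed points. The matched Gibbs state has the same speed and radius to leading order, yet it has a cosine of order one with a slow point.

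The upper bound covers exact fixed points. The two lower bounds are proved only for slow points. Stationarity is a hypothesis on the trajectory, as in Ref. [8], and we give an explicit preparation that satisfies it.

The proofs borrow several ideas. We use Gaussian conditioning [13] and moment bounds conditional on an iteration [14]. Our rate function is the relative entropy known from large deviations of random networks [15], and its balance against a determinant is that of Refs. [4,5]. We also use an open-loop treatment of feedback [16], and second moments boosted by concentration [17]. The single-neuron statistics of the Gibbs measure were obtained by replicas in Ref. [12]. To our knowledge, the bounds on the angle are new.

## II. Model setting and DMFT

The network obeys
$$\dot x=F(x)=-x+J\phi(x),\qquad x\in\mathbb R^N, \tag{1}$$
where $\phi=\tanh$ acts coordinatewise and all $J_{ij}$ are independent $\mathcal N(0,g^2/N)$. We write $\langle x,y\rangle=N^{-1}\sum_i x_iy_i$ and $\|x\|^2=\langle x,x\rangle$. The kinetic energy per neuron is $\|F(x)\|^2$. Let
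$$\mathcal S_\varepsilon=\{z:\|F(z)\|\le\varepsilon\}.$$
A *slow point* is an element of $\mathcal S_{\varepsilon_N}$, where $\varepsilon_N\to0$. Fixed points are slow points.

The abbreviation "whp" means with probability tending to one as $N\to\infty$, and $o(1)$ refers to the same limit. The constants $c,C>0$ and those in $O(\cdot)$ are absolute. Primed constants may depend on parameters other than $N$. Except in Theorem 3 and Lemmas 1 and 2, $\sigma>0$ is small.

Let $X,X'$ be centered and jointly Gaussian, with variances $q,q'$ and covariance $b=\rho\sqrt{qq'}$. The Hermite expansion gives
$$g^2\,\mathbb E\,\phi(X)\phi(X')=b\sum_{j\ \rm odd}a_j(q)a_j(q')\rho^{j-1}. \tag{2}$$
Here $a_1(q)=g\,\mathbb E\phi'(X)\ge g(1-q)$, and the Taylor series of $\tanh$ gives
$$a_1=g(1-q)+O(q^2),\qquad a_3^2=\tfrac23g^2q^2+O(q^3),\qquad \sum_{j\ge5}ja_j^2=O(q^4). \tag{3}$$
We put $\bar p(q)=g^2\mathbb E\phi(X)^2=q\sum_j a_j^2$, and note that $g^2\mathbb E\phi'(X)^2=\sum_j ja_j^2$. The ratio $\bar p(q)/q$ is strictly decreasing, and it is at most $g^2(1-cq)$ for $q\le2$.

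The stationary autocorrelation $\Delta^*(\tau)$ is the even, decaying solution of $\ddot\Delta=\Delta-\mathcal C(\Delta)$ with $\Delta(0)=\Delta_0$ [1,2]. Here $\mathcal C(b)$ is (2) with $q=q'=\Delta_0$. Energy conservation fixes $\Delta_0$ through $\sum_j2a_j(\Delta_0)^2/(j+1)=1$. For $\rho=\Delta^*/\Delta_0$ it gives
$$\dot\rho^2=\sum_{j\ge3}\frac{2a_j^2}{j+1}(\rho^2-\rho^{j+1})=\Big(\frac{\sigma^2}3+O(\sigma^3)\Big)\rho^2(1-\rho^2).$$
Consequently
$$\begin{gathered}\Delta_0=\sigma+O(\sigma^2),\qquad a_1(\Delta_0)^2=1-\tfrac13\sigma^2+O(\sigma^3),\\ \operatorname{sech}(\sigma\tau)\le\Delta^*(\tau)/\Delta_0\le\operatorname{sech}(\sigma\tau/2).\end{gathered} \tag{4}$$
The stationary kinetic energy is $\Gamma_0=\bar p(\Delta_0)-\Delta_0=\sigma^3/3+O(\sigma^4)$ [8].

We generate trajectories by
$$dx=F(x)\,dt+\sqrt{D(t)}\,dB,\qquad x(0)\sim\mathcal N(0,q_{\rm in}I),\quad q_{\rm in}>0. \tag{5}$$
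The initial state, the Brownian motion $B$ and the matrix $J$ are independent. The intensity $D\ge0$ is deterministic, bounded and piecewise continuous, and it may vanish identically. The limit $\Delta(t,t')=\lim_N\langle x(t),x(t')\rangle$ exists in probability (Appendix A).

**Definition.** The state $x=x(t_*)$ is *settled* if $t_*\ge\sigma^{-3}$ and, throughout the window $[t_*-\sigma^{-3},t_*]$, we have $D=0$ and $|\Delta(t,t')-\Delta^*(t-t')|\le\sigma^7$.

Any noiseless trajectory whose DMFT converges to $\Delta^*$ is settled at all late times. The next result, proved in Appendix A, shows that settled states exist without assuming such convergence.

**Proposition 1.** *For each small $\sigma$ there is a schedule $D(t)\to0$, with $q_{\rm in}=\Delta_0$, such that $x(t_*)$ is settled for every large $t_*$ when the noise is switched off at time $t_*-\sigma^{-3}$. Every settled state has $\|F(x)\|^2=\Gamma_0+O(\sigma^4)$ whp.*

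## III. Fixed-point analysis

### A. Main results

**Theorem 1.** *There are constants $\sigma_0,c,C>0$ such that the following holds for $0<\sigma\le\sigma_0$ and every settled state $x$.*

*(a) For every sequence $\varepsilon_N\to0$, whp all $z\in\mathcal S_{\varepsilon_N}$ satisfy*
$$|\langle x,z\rangle|\le C\min(\sigma,\|z\|^2)\,\|z\|+o(1).$$

*(b) For some sequence $\varepsilon_N\to0$, whp there is $z\in\mathcal S_{\varepsilon_N}$ with $\sigma/2\le\|z\|^2\le2\sigma$ and $\langle x,z\rangle\ge c\sigma^{3/2}$.*

Since $\|x\|^2\simeq\sigma$, part (a) bounds the cosine by $C\sqrt\sigma$ for all fixed points whose norm stays bounded away from zero as $N\to\infty$. It also gives
$$\|x-z\|^2\ge\|x\|^2+\tfrac12\|z\|^2-o(1).$$
So the origin is asymptotically the nearest fixed point.

**Theorem 2.** *Let $0<\sigma\le\sigma_0$ and $0<T\le1$. Given $J$, draw $y$ from the density proportional to $\exp(-N\|F(y)\|^2/2T)$. Then $\|F(y)\|^2\to T$ in probability. The empirical law of the coordinates of $y$ converges in probability, with second moments, to $\mathcal N(0,q_T)$, where $q_T=\bar p(q_T)+T$.*

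*At the matched temperature $T=\Gamma_0$ we have $q_T=\sigma+O(\sigma^2)$. Moreover, for some $\varepsilon_N\to0$, whp there is $z\in\mathcal S_{\varepsilon_N}$ with $\sigma/2\le\|z\|^2\le2\sigma$ and $\langle y,z\rangle\ge c\sigma$.*

The table compares three states of squared norm $\simeq\sigma$. The last row is proved at the end of Sec. III C.

| State | Kinetic energy | Largest cosine with a slow point of macroscopic norm |
|---|---|---|
| Gibbs sample at $T=\Gamma_0$ | $\simeq\sigma^3/3$ | of order $1$ |
| Settled chaotic state | $\simeq\sigma^3/3$ | of order $\sigma^{1/2}$ |
| Gaussian vector independent of $J$ | $\simeq2\sigma$ | $O(\sigma^{3/2})$ |

### B. An entropy inequality for fixed points

A discretized trajectory reveals $J$ on finitely many vectors. We describe this information as follows.

A *probe* consists of integers $0\le n\le d$, bounded continuous functions $f_1,\dots,f_n$ on $\mathbb R^d$, and, for each $N$, points $\omega_1,\dots,\omega_N\in\mathbb R^d$ and orthonormal vectors $e^1,\dots,e^n\in\mathbb R^N$. We require two things:

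- The empirical law of the $\omega_i$ converges, with second moments, to the standard Gaussian law $\gamma$.
- $\|e^k-(f_k(\omega_i))_i\|\to0$ for each $k$.

In particular the $f_k$ are orthonormal in $L^2(\gamma)$. Let $\xi^k\in\mathbb R^N$ collect the $k$th coordinates of the $\omega_i$, and let $P$ project onto the span of the $e^k$. The matrix conditioned on $Je^k=g\xi^k$ is
$$J=g\sum_{k\le n}\xi^k\langle e^k,\cdot\rangle+\tilde JP^\perp, \tag{6}$$
where $\tilde J$ has the original Gaussian law.

We say that an event holds *with overwhelming probability* if it fails with probability at most $e^{-c'N}$ for large $N$, where $c'$ does not depend on the arrays $\omega_i,e^k$. For example, $\|\tilde J\|_{\rm op}\le3g$ and $\|J\|_{\rm op}\le5g$ hold with overwhelming probability. Then all points of $\mathcal S_1$ have norm at most $6g$.

We identify a linear form in $\omega$ with its coefficient vector. For $w\in\mathbb R^d$, the symbol $w\cdot\omega$ also denotes the vector $(w\cdot\omega_i)_i\in\mathbb R^N$.

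Let $L_z$ be the empirical law of the pairs $(\omega_i,z_i)$. We measure the distance between laws in the bounded Lipschitz metric. For a law $\mu$ of $(\omega,Z)$, put
$$p=g^2\mathbb E_\mu\phi(Z)^2,\qquad s=g^2\mathbb E_\mu\phi'(Z)^2,\qquad m=g\big(\mathbb E_\mu[f_k(\omega)\phi(Z)]\big)_{k\le n},$$
where $m$ is padded with zeros to a vector in $\mathbb R^d$. If the $\omega$-marginal is $\gamma$, then $|m|^2\le p$.

Given $T\ge0$ and an input $H\in\mathbb R^d$, let $\mathcal G_\mu$ be the law of
$$\big(\omega,\ (H+m)\cdot\omega+\sqrt{T+p-|m|^2}\,\chi\big),$$
where $\omega\sim\gamma$ and $\chi$ is an independent standard Gaussian. Define
$$\mathcal I_T(\mu)=\mathrm{KL}(\mu\,\|\,\mathcal G_\mu),$$
with the value $+\infty$ if the $\omega$-marginal is not $\gamma$. Since $\mathcal G_\mu$ is continuous in $(\mu,T)$, this function is jointly lower semicontinuous. For laws of $(\omega,Z^1,Z^2)$ we use the same definition, with means $(H+m^a)\cdot\omega$ and conditional covariance $T\delta_{ab}+g^2\mathbb E\phi(Z^a)\phi(Z^b)-m^a\cdot m^b$.

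Finally, set
$$\Psi_T(y)=(2\pi T)^{-N/2}e^{-N\|F(y)+H\cdot\omega\|^2/2T},\qquad \mathcal B=\{\|y\|\le10g\},$$
$$I(r)=\tfrac12(r-1-\ln r),\qquad \Lambda(s)=I\big(1/\max(s,1)\big).$$
The next two lemmas are proved in Appendix B.

**Lemma 1.** *Let $0<T\le1$ and $|H|\le1$.*

*(i) For every closed set $\mathcal K$ of laws,*
$$\limsup_N\frac1N\ln\mathbb E\int_{\mathcal B}\mathbf 1\{L_y\in\mathcal K\}\Psi_T(y)\,dy\le-\inf_{\mathcal K}\mathcal I_T .$$
*The same holds for pairs $(y^1,y^2)$ with weight $\Psi_T(y^1)\Psi_T(y^2)$.*

*(ii) Suppose $\mathcal G_\mu=\mu$. For $0<\epsilon\le1$ let $\mathcal D=\{y:\operatorname{dist}(L_y,\mu)\le\epsilon,\ \|y\|^2\le\mathbb E_\mu Z^2+\epsilon\}$. For every $\epsilon'>0$, with overwhelming probability $\int_{\mathcal D}\Psi_T\ge e^{-\epsilon'N}$.*

**Lemma 2.** *Let $A_z=I-J\operatorname{diag}\phi'(z)$ and $0<\theta<1$. Whp, for all $z\in\mathbb R^N$,*
$$\frac1{2N}\ln\det(A_z^{\top}A_z+\theta^2)\le\Lambda(s(L_z)+\theta)+\theta .$$

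**Theorem 3.** *Fix any $g>1$ and any probe. Take $H=0$, and let $\mathcal M=\{\mu:\mathcal I_0(\mu)\le\Lambda(s)\}$. For every $\varepsilon_N\to0$,*
$$\sup_{z\in\mathcal S_{\varepsilon_N}}\operatorname{dist}(L_z,\mathcal M)\to0\quad\text{in probability.}$$
*For $\mu\in\mathcal M$, let $q=\mathbb E_\mu Z^2$ and $\hat m=\mathbb E_\mu[\omega Z]$. Let $\nu$ be the centered Gaussian law with the same second moments as $\mu$, and let $\kappa=\mathrm{KL}(\mu\|\nu)$. If $q>0$ and $r=q/p$, then*
$$I(r)+\frac{|\hat m-rm|^2}{2q}+\kappa\le\Lambda(s). \tag{7}$$

*Proof.* The laws $L_z$ lie whp in a fixed compact set. It therefore suffices to show that each $\mu\notin\mathcal M$ has a neighborhood that they avoid whp.

Choose $\theta$ so small that $\Lambda_*=\Lambda(s(\mu)+2\theta)$ satisfies $\Lambda_*+4\theta<\mathcal I_0(\mu)$. By semicontinuity there is a closed ball $\mathcal K$ around $\mu$ on which $s\le s(\mu)+\theta$, and $\mathcal I_T\ge\Lambda_*+4\theta$ for all small $T$. For each such $T$, Lemma 1(i) and Markov's inequality give, whp,
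$$\int_{\mathcal B}\mathbf 1\{L_y\in\mathcal K\}\Psi_T\le e^{-N(\Lambda_*+3\theta)}. \tag{8}$$

Suppose that $\|F(z)\|\le T$ and that $L_z$ lies in the ball of half the radius. Let $\delta\sim\mathcal N(0,T(A_z^\top A_z+\theta^2)^{-1})$. Then $\mathbb E\|A_z\delta\|^2\le T$, and the coordinatewise square satisfies $\mathbb E\|\delta^2\|^2\le3T^2/\theta^4$. So with probability at least $1/2$,
$$\|A_z\delta\|^2\le4T,\qquad \|\delta\|^2\le\|\delta^2\|\le4T/\theta^2.$$

On this event, Taylor's formula gives $\|F(z+\delta)+A_z\delta\|\le C'T/\theta^2$. If $T$ is small, it follows that $\|F(z+\delta)\|^2\le\|A_z\delta\|^2+2\theta T$, that $z+\delta\in\mathcal B$, and that $L_{z+\delta}\in\mathcal K$.

The density of $\delta$ is at most
$$(2\pi T)^{-N/2}\det(A_z^\top A_z+\theta^2)^{1/2}e^{-N\|A_z\delta\|^2/2T}.$$
Hence the left side of (8) is at least $\frac12e^{-\theta N}\det(A_z^\top A_z+\theta^2)^{-1/2}$. By Lemma 2 this is at least $\frac12e^{-N(\Lambda_*+2\theta)}$, which contradicts (8).

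To prove (7), note that $\mu\ll\mathcal G_\mu$, so $\nu$ and $\mathcal G_\mu$ have the same support. Their log-density ratio is a quadratic form plus a constant. Therefore
$$\mathrm{KL}(\mu\|\mathcal G_\mu)=\mathrm{KL}(\mu\|\nu)+\mathrm{KL}(\nu\|\mathcal G_\mu). \tag{9}$$
Apply the chain rule to the last term, conditioning on $Z$. The marginals of $Z$ contribute $I(q/p)$. The conditional means of $\omega$ are $\hat mZ/q$ and $mZ/p$, and its conditional covariance under $\mathcal G_\mu$ is at most the identity. The conditional part is thus at least $\frac q2|\hat m/q-m/p|^2$. ∎

### C. Critical behavior of the overlap as $g\to1^+$

We now prove Theorem 1(a). Appendix A shows that the Euler scheme for (5), with step $h=t_*/n$, generates a random probe, conditionally on which $J$ has the law (6). Its defining limits hold in probability. Passing to almost surely convergent subsequences, we may apply the results of Sec. III B conditionally.

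The Euler iterates and their recurrent inputs converge to linear forms $X_k$ and $\eta_k$ in $\omega$. For every law $\mu$ with marginal $\gamma$,
$$m\cdot\eta_k=g^2\,\mathbb E_\mu\phi(X_k)\phi(Z). \tag{10}$$
Within the window, $X_{k+1}=X_k+h(\eta_k-X_k)$.

Take $h$ small. For indices in the window, $X_j\cdot X_k$ is then within $2\sigma^7$ of $\Delta^*((j-k)h)$. By (2)–(4), the variances $q_k=|X_k|^2$ satisfy $a_1(q_k)=1+O(\sigma^2)$, and $\eta_j\cdot\eta_k=(1+O(\sigma^2))X_j\cdot X_k$. Both Gram matrices, multiplied by $h$, have bounded absolute row sums. Hence for every $w\in\mathbb R^d$,
$$h\sum_{k\in\rm window}\big[(w\cdot X_k)^2+(w\cdot\eta_k)^2\big]\le C|w|^2. \tag{11}$$

The following estimate, proved in Appendix B, controls non-Gaussian corrections.

**Lemma 3.** *Let $\nu$ be a centered Gaussian law on $\mathbb R^k$, $k\le3$, whose coordinates have unit variance. Suppose that $\mathrm{KL}(\mu\|\nu)\le\kappa$ and $|\psi(U)|\le|U|^2\min\{1,t(1+|U|^2)\}$. Then $|\mathbb E_\mu\psi-\mathbb E_\nu\psi|\le C(t\sqrt\kappa+\kappa)$.*

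Fix $\mu\in\mathcal M$ with $q>0$. Put $u=p/q-1$, $v=u_++\sigma^2$ and $w=\hat m-rm$.

*Step 1: size of the fixed point.* Since $s\le g^2$, the right side of (7) is $O(\sigma^2)$. Hence $|u|\le C\sigma$, $\kappa\le C\sigma^2$ and $q\le2$. Lemma 3 with $\psi=\phi(Z)^2/q$ and $t=1$ gives $1+u=\bar p(q)/q+O(\sigma)$. It follows that $q\le C\sigma$.

*Step 2: cancellation in the entropy inequality.* Apply Lemma 3 with $t=q$ to $(Z^2-\phi(Z)^2)/q$ and to $1-\phi'(Z)^2$. Using (3) and $q\sqrt\kappa\le q^2+\kappa$, we obtain
$$1+u=a_1(q)^2+O(q^2+\kappa),\qquad s=1+u+O(q^2+\kappa). \tag{12}$$
We have $I(r)\ge\Lambda(1+u)+u_-^2/4$ and $\Lambda'(s)\le(s-1)_+/2$. Thus the leading terms of (7) cancel, leaving
$$u_-^2+|w|^2/q+\kappa\le C(q^2+\kappa)(u_++q^2+\kappa).$$
The terms on the right that contain $\kappa$ total at most $C\sigma\kappa$, and can be absorbed on the left. Therefore
$$u\ge-Cq^2,\qquad |w|^2\le Cq^3v,\qquad \kappa\le Cq^2v. \tag{13}$$
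In particular, (12) gives $u=2\sigma-2q+O(\sigma^2)$ and $ra_1(q)=1-v/2+O(\sigma^2)$.

*Step 3: a preliminary bound.* We claim that
$$|\hat m|\le Cq^{3/2}/\sigma. \tag{14}$$
For $q\ge\sigma/4$ this follows from $|\hat m|\le\sqrt q$. Suppose that $q<\sigma/4$, so that $rg\le1-\sigma/3$.

Under $\nu$, the conditional law of $Z$ is Gaussian with mean $\hat m\cdot\omega$ and variance at most $q$. Hence $\mathbb E(\mathbb E_\mu[Z|\omega]-\hat m\cdot\omega)^2\le2q\kappa$. Lemma 3 also gives $\mathbb E_\mu(Z-\phi(Z))^2\le Cq^3$. By Bessel's inequality,
$$|m|\le g\,\big\|\mathbb E_\mu[\phi(Z)|\omega]\big\|_{L^2}\le g|\hat m|+Cq^{3/2}.$$
Thus $|\hat m|\le r|m|+|w|\le(1-\sigma/3)|\hat m|+Cq^{3/2}$, which proves (14).

*Step 4: motion of the overlap.* Let $b_k=\mathbb E_\mu[ZX_k]=\hat m\cdot X_k$. Apply Lemma 3 with $t=\sigma$ to
$$\frac{g^2\phi(Z)\phi(X_k)-ZX_k}{\sqrt{qq_k}}.$$
Together with (2), (10) and (13), this yields
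$$m\cdot\eta_k=\big(a_1(q)+O(\sigma^2)\big)b_k+O(\sigma^{3/2}q^{3/2}\sqrt v).$$
Since $\hat m=rm+w$, in the window we have
$$b_{k+1}=\Big(1-\frac{hv}2\Big)b_k+h\Big[w\cdot\eta_k+O(\sigma^2)b_k+O(\sigma^{3/2}q^{3/2}\sqrt v)\Big]. \tag{15}$$
Solve this recursion across the window. The Cauchy–Schwarz inequality and (11) give
$$|b_n|\le C\sqrt\sigma\,|\hat m|\,e^{-1/(3\sigma)}+\frac C{\sqrt v}\Big(|w|+\sigma^2|\hat m|+\sigma^{3/2}q^{3/2}\Big).$$
By (13), (14) and $v\ge\sigma^2$, we conclude that $|b_n|\le Cq^{3/2}$. This is trivially true for $q=0$ as well.

Now let $z$ be a sequence of slow points with $L_z\to\mu\in\mathcal M$. Their norms are bounded and the $|\omega_i|^2$ are uniformly integrable, so $\langle z,X_n\cdot\omega\rangle\to b_n$. Also $q\le\min(C\sigma,\liminf\|z\|^2)$. Theorem 3 and compactness therefore give Theorem 1(a) for the Euler iterate, with a constant independent of $h$. Letting $h\to0$ completes the proof. ∎

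Equation (15) shows the mechanism. A fixed point can influence its overlap with the trajectory only through the forcing $w\cdot\eta_k$. Its size is limited by the small amount of entropy left over in (7), and the trajectory decorrelates before a large overlap builds up.

For a Gaussian vector independent of $J$, use the probe with $n=0$ and $d=1$. Then $m=0$, and (13) gives $|\hat m|\le C\sigma^{3/2}\sqrt q$. This is the last row of the table.

### D. Slow points correlated with the trajectory

For the lower bounds we first solve the fixed-point equation with a small input. We then select a solution for which the network itself supplies that input.

**Proposition 2.** *There is an absolute constant $\epsilon_0>0$ with the following property for small $\sigma$. Put $\lambda=\epsilon_0\sigma^{5/2}$. Fix a probe, a unit vector $\alpha\in\mathbb R^d$ and $\delta>0$. There is a centered Gaussian law $\mu$ with marginal $\gamma$, not depending on the arrays of the probe, such that*
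$$\hat m=\lambda\alpha+m,\qquad q=\sigma+O(\sigma^2),\qquad \big|a_1(q)^2-1+\tfrac23\sigma^2\big|\le\sigma^2/10. \tag{16}$$
*With overwhelming probability, some $z\in\mathcal S_\delta$ satisfies $|\|z\|^2-q|\le\delta$ and $|\langle z,\omega\rangle-\hat m|\le\delta$.*

*Proof.* Take $H=\lambda\alpha$ and $0<T\le\min(\epsilon_0\sigma^3,\delta^2/49)$.

*Step 1: a Gaussian solution.* The map $\mu\mapsto\mathcal G_\mu$ induces a continuous map of the convex compact set $\{(m,p):|m|^2\le p\le g^2\}$ into itself. Brouwer's theorem gives $\mu=\mathcal G_\mu$, and then $\hat m=\lambda\alpha+m$.

Let $V=T+p-|m|^2$. Bessel's inequality and Gaussian integration by parts give
$$V-T\ge g^2\,\mathbb E\operatorname{Var}(\phi(Z)|\omega)\ge a_1(q)^2V.$$
Hence $a_1(q)<1$, so $q\ge\sigma/2$.

Next, $q=p+T+2\lambda\alpha\cdot m+\lambda^2\le2$, and $|m|\le g\sqrt q$. It follows that $|\bar p(q)/q-1|\le C\epsilon_0\sigma^2$. By (3), this implies (16) if $\epsilon_0$ is small.

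*Step 2: close pairs have a positive cost.* Let $\pi$ be a law of $(\omega,Z^1,Z^2)$ whose two marginals $(\omega,Z^a)$ both equal $\mu$. Suppose that $\mathbb E_\pi(\phi(Z^1)-\phi(Z^2))^2\le q/2$. We claim that
$$\mathcal I_T(\pi)\ge\sigma^4/100. \tag{17}$$

We may assume that $\mathcal I_T(\pi)\le\sigma^4$. Let $W=\mathbb E_\pi(Z^1-Z^2)^2$, which is positive because $\pi\ll\mathcal G_\pi$. Since $\mathbb E(Z-\phi(Z))^2=O(q^3)$, we have $W\le q$. So the correlation $\rho$ of $Z^1$ and $Z^2$ is at least $1/2$.

By the identity (9), the law of $(Z^1,Z^2)$ has relative entropy at most $\sigma^4$ with respect to its Gaussian counterpart. Apply Lemma 3 with $t=q$ to
$$U=\Big(\frac{Z^1-Z^2}{\sqrt W},\frac{Z^1}{\sqrt q},\frac{Z^2}{\sqrt q}\Big),\qquad \psi=\frac{(Z^1-Z^2)^2-(\phi(Z^1)-\phi(Z^2))^2}{2W}.$$
This gives
$$\begin{aligned}\frac{g^2\mathbb E_\pi(\phi(Z^1)-\phi(Z^2))^2}{W}&\ge\sum_ja_j^2\frac{1-\rho^j}{1-\rho}-C\sigma^3\\&\ge\frac{\bar p(q)}q+\frac34a_3^2-C\sigma^3\ \ge\ 1+\frac{\sigma^2}4 .\end{aligned}$$
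Under $\mathcal G_\pi$, the difference $Z^1-Z^2$ is therefore centered Gaussian with variance at least $(1+\sigma^2/4)W$. Projecting onto this difference gives $\mathcal I_T(\pi)\ge\Lambda(1+\sigma^2/4)$, which proves (17).

*Step 3: many separated solutions.* Take $\mathcal D$ from Lemma 1(ii), and choose $\epsilon$ small enough for two purposes.

- On $\mathcal D$, for large $N$, the quantities $\langle y,\omega\rangle$, $m(L_y)$ and $\|y\|^2$ are within $\sqrt T/2$ of $\hat m$, $m$ and $q$.
- The bound (17) holds with $\sigma^4/200$ on the right when the marginals are only within $\epsilon$ of $\mu$. This is possible by compactness and semicontinuity.

By Lemma 1 and Markov's inequality, the following statements hold with overwhelming probability. First, $\mathcal D$ has $\Psi_T$-mass at least $e^{-\epsilon'N}$. Second, pairs in $\mathcal D$ with $\|\phi(y)-\phi(y')\|^2\le q/2$ have mass at most $e^{-N\sigma^4/400}$. Third, points with $\|F(y)+H\cdot\omega\|^2>4T$ have mass at most $e^{-N/2}$, because there $\Psi_T\le2^{N/2}e^{-N}\Psi_{2T}$.

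Take $\epsilon'=10^{-4}\sigma^4$, and draw $M=\lceil e^{N\sigma^4/1000}\rceil$ independent points from the remaining mass. With positive probability no two of them are close. Their projections $P\phi(y)$ differ by $O(\sqrt T)$. So there are $y_1,\dots,y_M\in\mathcal D$ with
$$\|F(y_j)+H\cdot\omega\|\le2\sqrt T,\qquad \|P^\perp(\phi(y_j)-\phi(y_k))\|^2\ge\sigma/8\quad(j\ne k). \tag{18}$$

*Step 4: removing the input.* Let $\mathbf a=\alpha\cdot\omega/\|\alpha\cdot\omega\|$ and $\mathbf g=\tilde J^\top\mathbf a$. The vector $\mathbf g$ has independent $\mathcal N(0,g^2)$ entries, and it is independent of $\tilde J^\circ=\tilde J-\mathbf a\langle\mathbf g,\cdot\rangle$. Write
$$F(y)=F^\circ(y)+\Xi(y)\,\mathbf a,\qquad \Xi(y)=\langle\mathbf g,P^\perp\phi(y)\rangle,$$
where $F^\circ$ depends only on $\tilde J^\circ$.

For the points in (18), the relation $\hat m=\lambda\alpha+m$ gives
$$|\Xi(y_j)|=|\langle\mathbf a,F(y_j)+y_j-JP\phi(y_j)\rangle|\le3\sqrt T+o(1).$$
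Thus, with overwhelming probability, the set $\{y\in\mathcal D:\|F^\circ(y)+\lambda\mathbf a\|\le6\sqrt T\}$ contains $M$ points separated as in (18). This set depends only on $\tilde J^\circ$. Condition on $\tilde J^\circ$, and choose such points $y_j$ afresh, independently of $\mathbf g$.

The $\Xi(y_j)$ are now centered Gaussian variables with variances at most $g^2/N$. Their differences have variances at least $\sigma/(8N)$. Sudakov's minoration [18] gives
$$\mathbb E\max_{j\le M}\Xi(y_j)\ge c\sqrt{\sigma\ln M/N}\ge c\sigma^{5/2}.$$
The constant here does not depend on $\epsilon_0$, so we may assume that the right side exceeds $\lambda$.

The sequence $k\mapsto\mathbb E\max_{j\le k}\Xi(y_j)$ starts at zero and has increments at most $2g/\sqrt N$. For some $k$ it therefore equals $\lambda+o(1)$. By Gaussian concentration, that maximum lies within $\sqrt T$ of $\lambda$ with overwhelming probability. The maximizing point $z$ has $\|F(z)\|\le7\sqrt T\le\delta$. ∎

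*Proof of Theorem 1(b).* Use the Euler probe. Let $\bar\eta=h\sum_k\eta_k$, summed over the last $\sigma^{-2}$ units of time, and take $\alpha=\bar\eta/|\bar\eta|$. By (4), $|\bar\eta|\ge c/\sigma$.

Let $\mu$ be given by Proposition 2, and put $b_k=\hat m\cdot X_k$ and $\rho_k=b_k/\sqrt{qq_k}$. By (2), (10) and (16),
$$b_{k+1}=(1-h\beta_k)b_k+h\lambda\,\alpha\cdot\eta_k,\qquad \beta_k=1-a_1(q)a_1(q_k)+O(\sigma^2\rho_k^2).$$
In particular $|b_{k+1}-b_k|\le Ch\sigma^3$, while (11) gives $h\sum_kb_k^2\le C\sigma$.

If $B$ is the maximum of $|b_k|$ in the window, then $|b_k|\ge B/2$ for a time at least $cB/\sigma^3$. Hence $B^3\le C\sigma^4$, and $\rho_k=O(\sigma^{1/3})$. By (4) and (16), it follows that $\sigma^2/4\le\beta_k\le\sigma^2$.

In the solution of the recursion, the forcing terms thus have weights in $[0,1]$. The weights are at least $1/4$ during the last $\sigma^{-2}$ units of time. Since $\eta_j\cdot\eta_k\ge-C\sigma^7$, we obtain
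$$b_n\ge\lambda|\bar\eta|/5-C\sigma e^{-1/(5\sigma)}\ge c\sigma^{3/2}.$$
Taking $h$ small transfers this bound to $x(t_*)$. The conclusion holds for every small $\delta$, so a diagonal argument supplies $\varepsilon_N$. ∎

### E. The Gibbs state at matched kinetic energy

*Proof of Theorem 2.* The root $q_T>0$ is unique because $\bar p(q)/q$ is decreasing. Put $p_T=\bar p(q_T)$.

Use Lemma 1(ii) with $n=d=0$, $H=0$ and $\mu=\mathcal N(0,q_T)$. For every $\epsilon'>0$, it shows that $\int\Psi_T\ge e^{-\epsilon'N}$ whp. When $\|J\|_{\rm op}\le3g$, we have $\|F(y)\|\ge\|y\|/2$ outside $\mathcal B$, so that region has $\Psi_T$-mass at most $e^{-N}$.

For $y\ne0$ define
$$p(y)=g^2\|\phi(y)\|^2,\qquad \xi=J\phi(y)/\sqrt{p(y)},\qquad \zeta=-F(y)/\sqrt T.$$
Let $\mathbb A$ be the measure $\Psi_T(y)\,\mathbb P(dJ)\,dy$, restricted to $y\in\mathcal B$ and $\|\xi\|\le3$. By Markov's inequality and the preceding paragraph, an event of exponentially small $\mathbb A$-mass has vanishing probability under the Gibbs law.

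Under $\mathbb A$, the density of $(\xi,y)$ is
$$\prod_i\mathcal N(\xi_i;0,1)\,\mathcal N\big(y_i;\sqrt{p(y)}\,\xi_i,T\big).$$
Divide the range of $\sqrt{p(y)}$ into $O(N)$ intervals of length $1/N$. On each interval, replacing $p(y)$ by a fixed value $p_0$ changes the density by a bounded factor and makes the coordinates independent. Then, apart from exponentially small probabilities, the pairs $(\xi_i,\zeta_i)$ have nearly standard Gaussian statistics, and $p(y)$ is close to $\bar p(p_0+T)$. The latter forces $p_0$ to be close to $p_T$.

Hence $\mathbb A$ has total mass $O(N)$. Outside an exponentially small mass, $p(y)$ is as close as we wish to $p_T$, and the empirical law of $(\xi_i,\zeta_i)$ is as close as we wish to $\gamma$, second moments included. This proves the first assertions.

Given $(\xi,y)$, the law of $J$ under $\mathbb A$ is (6), for the probe
$$\omega_i=(\xi_i,\zeta_i),\qquad e^1=\frac{\phi(y)}{\|\phi(y)\|},\qquad f_1=\frac{g\phi(Y)}{\sqrt{p_T}},\qquad Y=\sqrt{p_T}\,\xi+\sqrt T\,\zeta .$$
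Apply Proposition 2 with $\alpha=(1,0)$. For large $N$, its exponential bound holds uniformly over arrays sufficiently close to their limit. Otherwise a sequence of violating arrays would itself be a probe along a subsequence. So the failure of its conclusion has exponentially small $\mathbb A$-mass.

Now take $T=\Gamma_0$. Since $\bar p(\Delta_0)>\Delta_0$, we have $q_T>\Delta_0$. Thus $\bar p(q_T)/q_T=1+O(\sigma^2)$, which gives $q_T=\sigma+O(\sigma^2)$ and $a_1(q_T)=1+O(\sigma^2)$. By (2) and (16), the overlap $b=\hat m\cdot Y$ satisfies
$$b=\lambda\sqrt{p_T}+g^2\mathbb E_\mu\phi(Y)\phi(Z)=\lambda\sqrt{p_T}+(1+O(\sigma^2))\,b .$$
Therefore $|b|\ge c\lambda\sqrt\sigma/\sigma^2\ge c\sigma$. Since $F$ is odd, we may replace $z$ by $-z$ if needed. Letting $\delta\to0$ slowly finishes the proof. ∎

## IV. Conclusion

Near the transition, and in the limit of large size, a settled chaotic state is nearly orthogonal to every fixed point of macroscopic norm. Its largest squared cosine with a slow point is of order $\sigma$, which is the order of its angular speed $\sqrt{\Gamma_0/\Delta_0}$. A smaller kinetic energy thus goes with a larger angle.

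The trajectory is still more strongly correlated with slow points than an independent direction is. This agrees qualitatively with the simulations of Ref. [4]. The matched Gibbs state shows that kinetic energy and radius, taken to leading order, do not determine the geometry. The chaotic state differs through its time dependence, which enters in (11) and (15).

Several questions remain open here. We have not shown that exact fixed points attain the lower bounds, although each slow point we construct is an exact fixed point of a rank-one perturbation of $J$ with vanishing norm. We have not proved that the noiseless dynamics settles from Gaussian initial data, and we do not treat infinite times at fixed $N$. Our bounds on the angle say nothing about large gains, where fixed points may be more useful as landmarks.

## Appendix A: Details of the DMFT construction

**The Euler probe.** Let
$$x_{k+1}=x_k+hF(x_k)+\int_{kh}^{(k+1)h}\sqrt D\,dB .$$
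The initial state and the noise increments are multiples of independent standard Gaussian vectors $\zeta^j$.

Orthonormalize $\phi(x_0),\dots,\phi(x_{n-1})$ in order, to obtain $e^1,\dots,e^n$, and put $\xi^k=Je^k/g$. Each $e^k$ depends only on the $\zeta^j$ and on $\xi^1,\dots,\xi^{k-1}$. Hence the $\xi^k$ are independent standard Gaussian vectors, independent of the $\zeta^j$. Given all of them, $J$ has the law (6). Let $\omega_i$ collect their $i$th coordinates.

By induction and the law of large numbers, in probability,
$$x_k=X_k\cdot\omega+o(1),\qquad J\phi(x_k)=\eta_k\cdot\omega+o(1),\qquad \eta_k=g\big(\mathbb E[f_l\,\phi(X_k)]\big)_l,$$
where the $f_l$ orthonormalize the functions $\phi(X_k)$ in $L^2(\gamma)$. The orthonormalization does not degenerate. Indeed, if $(X_0,\dots,X_k)$ is nondegenerate, then the $\phi(X_j)$ are linearly independent, so $X_{k+1}$ contains a new Gaussian coordinate. Parseval's identity gives (10), and also $\eta_j\cdot\eta_k=g^2\mathbb E\phi(X_j)\phi(X_k)$.

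Whp $F$ is $(1+3g)$-Lipschitz, so Gronwall's inequality gives $\max_k\|x(kh)-x_k\|\le C'\sqrt h$ whp. The Euler covariances therefore converge as $h\to0$, and their limit is $\Delta(t,t')$. It satisfies
$$e^{t+t'}\Delta(t,t')=q_{\rm in}+\int_0^{t\wedge t'}e^{2u}D(u)\,du+\int_0^t\!\!\int_0^{t'}e^{u+u'}g^2\,\mathbb E\phi(X_u)\phi(X_{u'})\,du'\,du, \tag{A1}$$
where each pair $(X_u,X_{u'})$ is centered Gaussian with covariances given by $\Delta$. By Gaussian interpolation, the expectation is a Lipschitz function of the $2\times2$ covariance matrix. So (A1) has only one continuous solution.

**Proof of Proposition 1.** For $t\ge t'\ge0$, consider the system
$$\begin{aligned}K(t,t')&=e^{-(t-t')}\Delta_0+\int_{t'}^te^{-(t-u)}R(u,t')\,du,\\ R(t,t')&=\int_0^{t'}e^{-(t'-u)}\mathcal C(K(t,u))\,du .\end{aligned}\tag{A2}$$
The function $\mathcal C$ is increasing and vanishes at zero, so (A2) defines a monotone map on $K$.

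The pair $K=\Delta^*$, $R=\Delta^*+\dot\Delta^*$ solves the same equations with the lower limit $0$ replaced by $-\infty$. It is thus a supersolution. Iteration from zero gives uniformly Lipschitz functions that increase to a solution with $0\le K(t,t')\le\Delta^*(t-t')$ and $R(t,t)\le\Delta_0$.

Set $D(t)=2(\Delta_0-R(t,t))\ge0$ and $q_{\rm in}=\Delta_0$. Insert the symmetric extension of $K$ into the right side of (A1), and call the resulting function $\tilde K$. Differentiation gives
$$\frac d{dt}\tilde K(t,t)=2\big(\Delta_0-\tilde K(t,t)\big),\qquad (1+\partial_t)\tilde K=R\quad(t>t').$$
Hence $\tilde K=K$, and $K$ is the covariance of (5) for this schedule.

For $a>0$, the shifted function $K(t+a,t'+a)$ is a supersolution of (A2). It therefore increases with $a$, and converges locally uniformly to a function $K_\infty(t-t')$. This limit satisfies
$$\ddot K_\infty=K_\infty-\mathcal C(K_\infty),\qquad K_\infty(0)=\Delta_0,\qquad 0\le K_\infty\le\Delta^*.$$
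It decays, so it has the same conserved energy as $\Delta^*$. This forces $\dot K_\infty(0^+)=0$, and uniqueness gives $K_\infty=\Delta^*$. In particular $R(t,t)\to\Delta_0$, so $D(t)\to0$.

By Gronwall's inequality, switching off the noise during the window changes the trajectory by an amount that vanishes as $t_*\to\infty$. The state is thus settled for large $t_*$.

Finally, in the window of any settled state,
$$\|F(x)\|^2=\|J\phi(x)\|^2-\|x\|^2-\tfrac d{dt}\|x\|^2 .$$
Whp the first two terms together equal $\Gamma_0+O(\sigma^7)$. The function $\|x(t)\|^2$ is within $2\sigma^7$ of $\Delta_0$, and its second derivative is $O(\sigma)$. A difference quotient with step $\sigma^3$ shows that its first derivative is $O(\sigma^4)$. ∎

## Appendix B: Moment and determinant estimates

**Proof of Lemma 1.** By (6), the rows of $J$ are independent, and
$$\mathbb E\Psi_T(y)=\prod_i\mathcal N\big(y_i;(H+m)\cdot\omega_i,V\big),\qquad V=T+p-|m|^2\ge T .$$
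Here $m$ and $p$ are the parameters of $L_y$, up to a uniform $o(1)$. For pairs the same formula holds with the $2\times2$ covariance of Sec. III B.

On $\mathcal B$, the logarithm of this product divided by $N$ is uniformly Lipschitz in $(m,V)$. For $L_y$ in a small neighborhood of a given $\mu$, we may therefore freeze the parameters at those of $\mu$, at an arbitrarily small exponential cost. The product then becomes the law of independent variables $y_i$.

For (i), fix $\mu$ with marginal $\gamma$ and a number $a<\mathcal I_T(\mu)$. The Donsker–Varadhan formula provides a bounded continuous $\psi$ with $\mathbb E_\mu\psi-\ln\mathbb E_{\mathcal G_\mu}e^\psi>a$. By Jensen's inequality,
$$\lim_N\frac1N\sum_i\ln\mathbb E_{\mathcal G_\mu}[e^\psi\,|\,\omega=\omega_i]\le\ln\mathbb E_{\mathcal G_\mu}e^\psi .$$
Chernoff's bound shows that a small neighborhood of $\mu$ has expected mass at most $e^{-aN}$. Laws with another marginal have neighborhoods that are eventually not visited. All $L_y$ with $y\in\mathcal B$ lie in one compact set, so a finite cover proves (i). The argument for pairs is identical.

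For (ii), note that $\mathcal D\subset\mathcal B$, and put $\mathcal Z=\int_{\mathcal D}\Psi_T$. Freezing the parameters and using the law of large numbers gives $\mathbb E\mathcal Z\ge e^{-o(N)}$. Part (i) gives $\mathbb E\mathcal Z^2\le e^{o(N)}$. By the Paley–Zygmund inequality, $\ln\mathcal Z\ge-o(N)$ with probability at least $e^{-o(N)}$.

On the set $\|\tilde J\|_{\rm op}\le3g$, the function $\ln\mathcal Z$ is $C'N$-Lipschitz in the Frobenius norm of $\tilde J$. Extend it to all matrices with the same constant. Gaussian concentration bounds its deviations of size $\epsilon'N$ by $e^{-c'N}$. Its mean is therefore at least $-o(N)$, and (ii) follows. ∎

**Proof of Lemma 2.** The first part uses the expansion in minors that underlies Theorem 6 of Ref. [5].

Let $A=I-\tilde J\Phi$, where $\Phi$ is a fixed diagonal matrix with entries in $[0,1]$. Let $W$ be independent of $\tilde J$, with independent $\mathcal N(0,1/N)$ entries. Distinct minors of $W$ are orthogonal. Writing $\mathsf e_k$ for the elementary symmetric polynomials of the eigenvalues, we have
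$$\mathbb E_W\det(A+\sqrt\theta\,W)^2=\sum_k\theta^k\frac{k!}{N^k}\,\mathsf e_{N-k}(A^\top A)\ge e^{-\theta N}\det(A^\top A+\theta^2),$$
because $k!/N^k\ge\theta^ke^{-\theta N}$.

The matrix $A+\sqrt\theta W-I$ has independent centered Gaussian entries, with variance $(g^2\Phi_{jj}^2+\theta)/N$ in column $j$. Let $t=\max(1,\,g^2\operatorname{tr}\Phi^2/N+\theta)$. Expanding in principal minors and using Maclaurin's inequality gives
$$\mathbb E\det(A+\sqrt\theta\,W)^2\le\sum_k\frac{N!}{(N-k)!}\frac{t^k}{N^k}\le\frac{N!}{N^N}\,t^Ne^{N/t}\le e\sqrt N\,e^{2N\Lambda(t)} .$$
By Jensen's inequality, the mean of $\ell(A)=(2N)^{-1}\ln\det(A^\top A+\theta^2)$ is at most $\Lambda(t)+\theta/2+o(1)$.

The function $\ell$ is $(2\theta\sqrt N)^{-1}$-Lipschitz in the Frobenius norm. Its deviations of fixed size thus have probability at most $e^{-c'N^2}$. This permits a union bound over a fine net of the matrices $\Phi$, which has $e^{C'N}$ elements. On $\|\tilde J\|_{\rm op}\le3g$, the bound extends from the net to all $\Phi$ by continuity. Finally, $J-\tilde J$ has bounded rank and bounded norm, so replacing $\tilde J$ by $J$ changes $\ell$ by $o(1)$. ∎

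**Proof of Lemma 3.** The covariance of $\nu$ has norm at most 3, so $\mathbb E_\nu e^{|U|^2/8}\le C$. For $|\beta|\le1/12$,
$$\ln\mathbb E_\nu e^{\beta\psi}\le\beta\,\mathbb E_\nu\psi+\beta^2\,\mathbb E_\nu\big[\psi^2e^{|\psi|/12}\big]\le\beta\,\mathbb E_\nu\psi+C\beta^2t^2 .$$
The Donsker–Varadhan inequality gives $\beta(\mathbb E_\mu\psi-\mathbb E_\nu\psi)\le\kappa+C\beta^2t^2$. Take $|\beta|=\min(1/12,\sqrt\kappa/t)$, with either sign. ∎

## References

[1] H. Sompolinsky, A. Crisanti and H. J. Sommers, Chaos in random neural networks, Phys. Rev. Lett. **61**, 259 (1988).

[2] A. Crisanti and H. Sompolinsky, Path integral approach to random neural networks, Phys. Rev. E **98**, 062120 (2018).

[3] G. Wainrib and J. Touboul, Topological and dynamical complexity of random neural networks, Phys. Rev. Lett. **110**, 118101 (2013).

[4] J. Stubenrauch, C. Keup, A. C. Kurth, M. Helias and A. van Meegen, Fixed point geometry in chaotic neural networks, Phys. Rev. Res. **7**, 023203 (2025).

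[5] J. Touboul, On the number of equilibria of random recurrent neural networks, arXiv:2612.43803.

[6] X. Yang, G. La Camera and G. Mongillo, On the relationship between equilibria and dynamics in large, random neuronal networks, arXiv:2510.19091.

[7] S. J. Fournier, A. Pacco, V. Ros and P. Urbani, Nonreciprocal interactions and high-dimensional chaos, Phys. Rev. E **113**, 044139 (2026).

[8] L.-R. Zhang and H. Huang, Kinetic energy in random recurrent neural networks, arXiv:2508.04983.

[9] D. G. Clark, L. F. Abbott and A. Litwin-Kumar, Dimension of activity in random neural networks, Phys. Rev. Lett. **131**, 118401 (2023).

[10] D. Sussillo and O. Barak, Opening the black box, Neural Comput. **25**, 626 (2013).

[11] J. Qiu and H. Huang, An optimization-based equilibrium measure describing fixed points of non-equilibrium dynamics, Commun. Theor. Phys. **77**, 035601 (2025).

[12] S. Wang and H. Huang, Geometric landscape of high-dimensional neural gradient dynamics, arXiv:2410.19348.

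[13] E. Bolthausen, An iterative construction of solutions of the TAP equations for the Sherrington–Kirkpatrick model, Commun. Math. Phys. **325**, 333 (2014).

[14] J. Ding and N. Sun, Capacity lower bound for the Ising perceptron, Proc. 51st ACM STOC (2019).

[15] G. Ben Arous and A. Guionnet, Probab. Theory Relat. Fields **102**, 455 (1995); O. Moynot and M. Samuelides, ibid. **123**, 41 (2002).

[16] A. Rivkind and O. Barak, Local dynamics in trained recurrent neural networks, Phys. Rev. Lett. **118**, 258101 (2017).

[17] A. Frieze, On the independence number of random graphs, Discrete Math. **81**, 171 (1990).

[18] S. Boucheron, G. Lugosi and P. Massart, *Concentration Inequalities* (Oxford University Press, 2013).
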